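# One Taylor Estimate Suffices: A Short Proof of HQRE Uniqueness and Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xie et al. (2026) concerns the Heterogeneous Quantal Response Equilibrium (HQRE) of a discounted Markov game with incomplete information. When the smallest temperature $\alpha_{\min}$ exceeds the coupling constant by a margin $\mu$, the equilibrium is unique, and under two regularity assumptions explicit KL-mirror steps converge to it linearly. We derive this theorem from one Taylor estimate for a function of one real variable. The proof needs no variational inequality, no three-point inequality and no comparison of successive iterates. It also removes one of the two regularity assumptions, admits larger step sizes $\eta$, and improves the contraction factor to $1-\eta\mu/\alpha_{\min}$. Gradients are taken in agent form, the convention on which the original proof relies. We show that the theorem is false if they are read as ordinary derivatives.

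## 1 Introduction

Agents who can coordinate in several self-consistent ways need a rule for choosing one. The DICE method of Xie et al. (2026) obtains such a rule from entropy regularization. It rests on the theorem titled "Monotonicity criterion: uniqueness and linear convergence" in their Section 4.1.

The original proof passes through constrained variational inequalities. It first identifies the HQRE with the solution of such an inequality, using a concavity assumption absent from the theorem. It then applies a Bregman three-point inequality, splits off a cross term, and maximizes over the distance between successive iterates. Finally, an assumed quadratic upper bound on the divergence turns a decrease in norm into a contraction.

Our main observation is that *all of these stages can be omitted*. A mirror step is an exponential tilt, so Taylor's theorem describes its effect on the KL divergence. The first-order term supplies two divergences, one in each direction. Because the field vanishes at the HQRE, one of them pays for the second-order term. The other gives the contraction.

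We contribute the following.

- **A short proof.** Pinsker's inequality, the formula for the update and the descent estimate all follow from one elementary lemma. Appendices A.1 and A.2 contain the whole argument, including the proof of that lemma.
- **Weaker hypotheses.** The quadratic upper bound is unnecessary, and its constant disappears from both the step size and the rate.
- **A precise statement.** We specify the gradient convention under which the theorem holds and give counterexamples under the ordinary one.

**Paper organization.** Section 2 credits earlier work, and Section 3 fixes the model. Section 4 states the results. Section 5 discusses the gradient convention, and Section 6 concludes. Proofs follow in the appendices.

## 2 Related Work

**Quantal response and uniqueness.** Logit equilibria and their agent form are due to McKelvey and Palfrey (1995, 1998). Deducing uniqueness from strict monotonicity goes back to Rosen (1965), and Leonardos et al. (2021) use weighted KL divergences with heterogeneous temperatures. Our uniqueness step is this standard argument, applied directly to the logit equations.

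**Exponential weights.** The Taylor estimate we use is the lemma of Hoeffding (1963). Its implication of Pinsker's inequality is a textbook argument (Boucheron et al., 2013, Chapter 4). The resulting one-step KL bound is also classical. Versions appear in Freund and Schapire (1999), Nemirovski et al. (2009) and Cohen et al. (2016), and Zhang et al. (2026) use the same oscillation form as we do. We claim no novelty for these facts.

**Linear rates.** Three earlier arguments are close to ours.

- Gao and Pavel (2020, Propositions 4.3 and 4.9, Corollary 4.10) convert hypomonotonicity into strong monotonicity relative to the regularizer. They obtain the continuous-time counterpart of our rate. We use the same conversion.
- Sokota et al. (2023, Theorem 3.4) prove a discrete-time linear rate for monotone payoffs. We borrow their idea of absorbing an error into the reverse divergence. They apply it at the new iterate, which calls for a three-point inequality and Young's inequality. In return, they need only the payoff part of the field to be Lipschitz.
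- Azizian et al. (2022, Theorem 1) subtract the equilibrium value of the field inside the one-step bound, as we do. Their linear rate, which covers many Bregman methods, requires a quadratic upper bound on the divergence.

Our contribution is to carry out the absorption at the current iterate. There is then no cross term to estimate and no upper bound to assume.

*Table 1: Tools used in proofs of linear convergence.*

| Argument | Setting | Tools beyond strong convexity | Quadratic upper bound |
|---|---|---|---|
| Xie et al. | HQRE | Variational inequality, three-point inequality, cross-term optimization | Needed |
| Azizian et al. | General Bregman methods | Variational inequality, prox inequalities, energy function | Needed |
| Sokota et al. | Monotone payoffs | Variational inequality, three-point inequality, Young's inequality | Not needed |
| Gao and Pavel | Continuous time only | Lyapunov derivative | Not needed |
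| **This paper** | HQRE | One Taylor estimate, which also proves strong convexity | Not needed |

## 3 Game Model and Weighted KL Geometry

### 3.1 Policies, action values and HQRE

**The game.** There are $N$ agents with perfect recall. States, actions and observations range over finite sets, and some agent has at least two actions. Rewards satisfy $|R_i|\le R_{\max}$, and the discount factor is $\gamma\in(0,1)$. Agent $i$ has expected discounted return $U_i$, and the welfare is $W=\sum_iU_i$.

**Blocks.** A *block* $u=(i,h_i^t,t)$ is an information state of one agent that occurs with positive probability under some joint policy. There are finitely many blocks at each time. A joint policy $\pi\in\Pi$ assigns to each block a distribution $\pi_u$ on the action set $\mathcal A_i$. It is *fully mixed* if all its entries are positive. Each block has a temperature $\alpha_u\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and a weight $w_u>0$. The weights of each agent sum to one.

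**HQRE.** Let $Q_u^\pi(a)$ be agent $i$'s expected discounted reward from time $t$ onward, given $u$ and the action $a$. At blocks that $\pi$ does not reach, any convention with $|Q_u^\pi(a)|\le R_{\max}/(1-\gamma)$ will do. An HQRE is a policy satisfying

$$
\pi_u(a)\propto\exp\big(Q_u^\pi(a)/\alpha_u\big)\qquad\text{for every }u. \tag{1}
$$

Existence is a separate theorem in Xie et al. (2026) and holds at all positive temperatures. For completeness, Appendix B.1 proves it.

### 3.2 Geometry, coupling and the mirror step

For a real vector $g$, let $|g|:=\frac12(\max_a g(a)-\min_a g(a))$. Define

$$
\langle g,x\rangle:=\sum_u w_u\,g_u\cdot x_u,\qquad
\|x\|^2:=\sum_u w_u\|x_u\|_1^2,\qquad
\|g\|_*^2:=\sum_u w_u|g_u|^2,
$$

$$
D(\sigma,\pi):=\sum_u w_u\alpha_u\,\mathrm{KL}(\sigma_u\|\pi_u).
$$

Here $\|\cdot\|$ and $D$ are the $\|\cdot\|_{1,2;w}$ and $D_\Psi$ of the original paper. Adding a constant to each $g_u$ changes neither $\langle g,\pi-\sigma\rangle$ nor $\|g\|_*$, and we have $|\langle g,\pi-\sigma\rangle|\le\|g\|_*\|\pi-\sigma\|$. Since $|g_u|\le\|g_u\|_\infty$, a Lipschitz bound in the usual dual norm implies one in $\|\cdot\|_*$.

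**The field.** In agent form, each block is treated as a separate decision maker with payoff gradient $Q_u^\pi$. Up to blockwise constants, the regularized field is

$$
F_u(\pi):=\alpha_u\log\pi_u-Q_u^\pi .
$$

Taking logarithms in (1) shows that

$$
\pi\text{ is an HQRE}\iff \pi\text{ is fully mixed and each }F_u(\pi)\text{ is a constant vector}. \tag{2}
$$

The logarithmic terms contribute exactly $D(\pi,\sigma)+D(\sigma,\pi)$ to $\langle F(\pi)-F(\sigma),\pi-\sigma\rangle$. As in the original paper, this value, possibly $+\infty$, is also used for policies with zero entries.

**Coupling.** The coupling constant $L_c$, assumed finite, is the smallest number with

$$
\langle Q^\pi-Q^\sigma,\pi-\sigma\rangle\le L_c\|\pi-\sigma\|^2\qquad\text{for all }\pi,\sigma\in\Pi. \tag{3}
$$

Necessarily $L_c\ge0$. Indeed, $Q_u^\pi$ does not depend on $\pi_u$, so the left side vanishes for two fully mixed policies that differ at a single block.

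**The update.** From a fully mixed $\pi^k$, the explicit mirror step is

$$
\pi^{k+1}=\arg\min_{\sigma\in\Pi}\Big\{\langle F(\pi^k),\sigma-\pi^k\rangle+\tfrac1\eta D(\sigma,\pi^k)\Big\}. \tag{4}
$$

## 4 Equilibrium Theory: Uniqueness, Convergence and Regret

Theorem 1 is the central result. Its parts (a) and (b), together with Corollary 2, give every assertion of the original theorem with the original constants.

### 4.1 Uniqueness and linear convergence

**Theorem 1 (Monotonicity criterion without a quadratic upper bound).** *Let $\mu:=\alpha_{\min}-L_c$.*

*(a) For all $\pi,\sigma\in\Pi$, we have $\langle F(\pi)-F(\sigma),\pi-\sigma\rangle\ge\mu\|\pi-\sigma\|^2$.*

*(b) If $\mu>0$, there is only one HQRE, denoted $\pi^\star$.*

*(c) Suppose that $\mu>0$, that $\|F(\pi^k)-F(\pi^\star)\|_*\le L_F\|\pi^k-\pi^\star\|$, and that $0<\eta\le\mu\alpha_{\min}/L_F^2$. Then the step (4) satisfies*

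$$
D(\pi^\star,\pi^{k+1})\le\Big(1-\frac{\eta\mu}{\alpha_{\min}}\Big)D(\pi^\star,\pi^k).
$$

Appendices A.1 and A.2 give the proof. The original rate is a special case, because any constant $L_\Psi$ in a quadratic upper bound must exceed $\alpha_{\min}$.

**Corollary 2 (The rate of Xie et al.).** *Let $\mu>0$. Suppose that the following hold on a set of at least two fully mixed policies that contains $\pi^\star$ and the iterates:*

*(i) $\|F(\pi)-F(\sigma)\|_*\le L_F\|\pi-\sigma\|$;*

*(ii) $D(\sigma,\pi)\le\frac{L_\Psi}{2}\|\sigma-\pi\|^2$.*

*If $0<\eta\le\min\{\mu\alpha_{\min}^2/(L_F^2L_\Psi),\ \alpha_{\min}/L_F\}$, then*

$$
D(\pi^\star,\pi^{k+1})\le\rho\,D(\pi^\star,\pi^k),\qquad \rho:=1-\frac{\eta\mu}{L_\Psi}\in(0,1).
$$

*Condition (ii) holds with $L_\Psi=\alpha_{\max}/\nu_{\min}$ whenever all action probabilities on the set are at least $\nu_{\min}>0$.*

Appendix A.3 compares the constants.

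### 4.2 Bounded Bayesian regret

Let $\mathrm{Regret}(T):=\mathbb E\sum_{k=1}^T\big(W(\pi^\star)-W(\pi^k)\big)$. For a block $u$ at time $t$, let $d_u:=(1-\gamma)\gamma^t\Pr_{\pi^\star}(u)$, and put $\chi^2:=\sum_u d_u^2/w_u$.

**Corollary 3 (Bounded regret).** *If $\mathbb E\,D(\pi^\star,\pi^k)\le C_0\rho^k$ for all $k$, with $\rho\in(0,1)$, then for every $T$,*

$$
\mathrm{Regret}(T)\le\frac{NR_{\max}\,\chi}{(1-\gamma)^2}\sqrt{\frac{2C_0}{\alpha_{\min}}}\cdot\frac{\sqrt\rho}{1-\sqrt\rho}.
$$

See Appendix B.2 for the proof. The original regret constant is expressed through a positive lower bound $w_{\min}$ on the weights, in which case $\chi^2\le N/w_{\min}$. The occupancy weights $w_u=d_u$ give $\chi^2=N$, even with infinitely many blocks.

> **Main result.** A positive margin makes the HQRE unique. A Lipschitz bound along the iterates then suffices for linear convergence, and regret is bounded whenever $\chi<\infty$.

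## 5 Further Discussions

**Why use the agent form?** Xie et al. (2026) write the field as $(-\nabla_{\pi_i}J_i)_i$. Here $J_i$ is $U_i$ plus the expected discounted sum of the entropy bonuses $\alpha_u\mathcal H(\pi_u)$ at agent $i$'s blocks. Their proof differentiates only the local entropy at each block, uses the $w$-weighted pairing, and identifies solutions with the fixed points (1). These steps correspond to the field of Section 3.2.

An ordinary derivative would also carry the discounted probability of reaching the block, which depends on the policy. With that reading the theorem has no proof, as the next statement shows.

**Proposition 4 (Failure for ordinary derivatives).** *Define the field and the coupling constant using ordinary derivatives of $J_i$ and $U_i$ and the unweighted pairing. Let $\tilde\mu$ be the resulting margin.*

*(a) Whenever $\tilde\mu>0$, the strong monotonicity inequality fails, whatever the weights.*

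*(b) There is a game with $\tilde\mu>0$ and at least three HQREs.*

Both counterexamples are in Appendix B.3.

**What does the proof use about the game?** The proof of Theorem 1 uses only that $Q$ is bounded and satisfies (3) with $L_c\ge0$. It therefore applies to any such payoff field and its logit fixed points. For example, the action values may include future entropy bonuses.

## 6 Conclusion

In agent form, the monotonicity criterion for HQRE follows from a second-order expansion of an exponential tilt. Keeping both directions of the KL divergence shortens the proof and shows that the local quadratic assumption can be dropped.

## Appendix A. Uniqueness and convergence proofs for Section 4.1

### A.1 The Taylor estimate

**Lemma 5 (Exponential tilt).** *Let $p,q$ be distributions on a finite set with $\mathrm{KL}(q\|p)<\infty$. For a real vector $g$, let $p^g$ be the distribution proportional to $p\,e^g$. Then*

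$$
\mathrm{KL}(q\|p^g)=\mathrm{KL}(q\|p)-g\cdot(q-p)+\Lambda, \tag{5}
$$

*where $\Lambda$ does not depend on $q$ and $\Lambda\le\frac12|g|^2$. This bound is strict if $|g|>0$.*

*Proof.* Let $\phi(s):=\log\sum_a p(a)e^{sg(a)}$, so that $\phi(0)=0$ and $\phi'(0)=g\cdot p$. Since $\log p^g=\log p+g-\phi(1)$, identity (5) holds with

$$
\Lambda=\phi(1)-\phi'(0)=\int_0^1(1-s)\,\phi''(s)\,ds .
$$

Under $p^{sg}$, the variable $g$ has mean $\phi'(s)$ and variance $\phi''(s)$. It lies within $|g|$ of the midpoint $c$ of its range, so $\phi''(s)\le|g|^2-(\phi'(s)-c)^2$. Hence $\Lambda\le\frac12|g|^2$. Equality would force both $\phi''\equiv|g|^2$ and $\phi'\equiv c$ on $[0,1]$, and thus $|g|=0$. ∎

Take $g=\|q-p\|_1\,\mathrm{sign}(q-p)$. As the left side of (5) is nonnegative, we get Pinsker's inequality $\mathrm{KL}(q\|p)\ge\frac12\|q-p\|_1^2$, which is trivial when the divergence is infinite. Summing over blocks gives

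$$
D(\sigma,\pi)\ge\tfrac12\alpha_{\min}\|\sigma-\pi\|^2,\qquad\text{strictly if }\sigma\ne\pi. \tag{6}
$$

### A.2 Monotonicity, uniqueness and contraction (Proof of Theorem 1)

**Step 1: monotonicity.** By the definition of $F$ and (3),

$$
\langle F(\pi)-F(\sigma),\pi-\sigma\rangle\ \ge\ D(\pi,\sigma)+D(\sigma,\pi)-L_c\|\pi-\sigma\|^2 .
$$

Bounding the two divergences from below by (6) proves (a). For $\mu>0$, bounding the norm from above by (6) instead gives, since $L_c\ge0$,

$$
\langle F(\pi)-F(\sigma),\pi-\sigma\rangle\ \ge\ \kappa\big(D(\pi,\sigma)+D(\sigma,\pi)\big),\qquad\kappa:=\mu/\alpha_{\min}. \tag{7}
$$

**Step 2: uniqueness.** If $\pi$ and $\sigma$ are HQREs, the left side of (a) is zero by (2). Hence $\pi=\sigma$.

**Step 3: contraction.** Write $\pi=\pi^k$ and $g_u=-\eta F_u(\pi)/\alpha_u$. Block $u$ of the objective in (4) is a positive multiple of $\mathrm{KL}(\sigma_u\|\pi_u)-g_u\cdot(\sigma_u-\pi_u)$. By (5), its minimizer is the tilt $\pi_u^{g_u}$. Now apply (5) with $q=\pi_u^\star$, multiply by $w_u\alpha_u$, and sum:

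$$
D(\pi^\star,\pi^{k+1})\le D(\pi^\star,\pi)-\eta\langle F(\pi),\pi-\pi^\star\rangle+\frac{\eta^2}{2\alpha_{\min}}\|F(\pi)\|_*^2 . \tag{8}
$$

By (2), we may replace $F(\pi)$ by $F(\pi)-F(\pi^\star)$ in (8). The Lipschitz bound makes the pairing finite, so both divergences between $\pi$ and $\pi^\star$ are finite by (7). By the Lipschitz bound, the step-size condition and (6), the last term of (8) is at most

$$
\frac{\eta^2L_F^2}{2\alpha_{\min}}\|\pi-\pi^\star\|^2\le\frac{\eta\mu}{2}\|\pi-\pi^\star\|^2\le\eta\kappa\,D(\pi,\pi^\star).
$$

Applying (7) to the middle term of (8), we conclude that

$$
\begin{aligned}
D(\pi^\star,\pi^{k+1})
&\le D(\pi^\star,\pi)-\eta\kappa\big(D(\pi^\star,\pi)+D(\pi,\pi^\star)\big)+\eta\kappa\,D(\pi,\pi^\star)\\
&=(1-\eta\kappa)\,D(\pi^\star,\pi).\qquad∎
\end{aligned}
$$

### A.3 The original constants (Proof of Corollary 2)

Take two distinct policies in the set. Comparing (ii) with (6) gives $L_\Psi>\alpha_{\min}$. Comparing (i) with Theorem 1(a) gives $\mu\le L_F$.

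The first step-size bound therefore implies $\eta\le\mu\alpha_{\min}/L_F^2$. So Theorem 1(c) applies, and its contraction factor is at most $\rho$. The second bound gives $0<\eta\mu\le\alpha_{\min}<L_\Psi$, so $\rho\in(0,1)$.

For the last assertion, suppose all entries of $p$ are at least $\nu_{\min}$. Using $\log x\le x-1$ and then $\|q-p\|_\infty\le\frac12\|q-p\|_1$, we get

$$
\mathrm{KL}(q\|p)\le\sum_a\frac{(q(a)-p(a))^2}{p(a)}\le\frac{\|q-p\|_1^2}{2\nu_{\min}} .
$$

Multiply by $w_u\alpha_u$ and sum over blocks. ∎

## Appendix B. Complementary proofs for Sections 3–5

### B.1 Existence of an HQRE

We use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

Let $B=R_{\max}/(1-\gamma)$ and $\nu=e^{-2B/\alpha_{\min}}/\max_i|\mathcal A_i|$, where $|\mathcal A_i|$ is the number of actions of agent $i$. The set $K$ of policies with all entries at least $\nu$ is nonempty, convex, and compact in the product topology. The logit map defined by the right side of (1) sends $K$ into $K$.

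On $K$, each finite-horizon truncation of $Q_u^\pi(a)$ is a ratio of polynomials in finitely many entries of $\pi$, with positive denominator. Discounting makes the truncations converge uniformly. The logit map is therefore continuous on $K$ and has a fixed point. ∎

### B.2 Regret (Proof of Corollary 3)

Run $\pi^\star$ and a policy $\pi$ with the same environment randomness. Couple each agent's two actions maximally until the first time $\tau$ at which some agent's actions differ. A union bound over agents gives

$$
\Pr(\tau=t)\le\tfrac12\sum_{u\text{ at time }t}\Pr\nolimits_{\pi^\star}(u)\,\|\pi_u-\pi_u^\star\|_1 .
$$

The two discounted reward totals differ by at most $2NR_{\max}\gamma^\tau/(1-\gamma)$. By Cauchy–Schwarz and (6),

$$
|W(\pi^\star)-W(\pi)|
\le\frac{NR_{\max}}{(1-\gamma)^2}\sum_u d_u\|\pi_u-\pi_u^\star\|_1
\le\frac{NR_{\max}\,\chi}{(1-\gamma)^2}\sqrt{\frac{2D(\pi^\star,\pi)}{\alpha_{\min}}} .
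$$

Set $\pi=\pi^k$, take expectations using Jensen's inequality, and sum the geometric series. ∎

### B.3 Ordinary derivatives (Proof of Proposition 4)

**Part (a).** Choose an agent $i$ with at least two actions and one of its blocks $u$ at time $1$. This block records the agent's action $b$ at time $0$. Fix distinct fully mixed distributions $p,q$. Let $\pi,\sigma$ be fully mixed policies that agree except that $\pi_u=p$ and $\sigma_u=q$, and in which agent $i$ plays $b$ with probability $\varepsilon$ at time $0$.

As a function of the distribution $x$ played at $u$, the objective $J_i$ is an affine function plus $\gamma\Pr_\pi(u)\,\alpha_u\mathcal H(x)$. The left side of the monotonicity inequality is therefore

$$
\gamma\Pr\nolimits_\pi(u)\,\alpha_u\big(\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\big).
$$

Since $\Pr_\pi(u)\le\varepsilon$, this tends to zero with $\varepsilon$. The right side is the fixed positive number $\tilde\mu\,w_u\|p-q\|_1^2$.

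**Part (b).** Take two agents with actions $\{0,1\}$, constant private observations, and all temperatures equal to $1/4$. The state records whether the time is $0$, $1$ or later. The public signal reports whether the actions match. Both agents receive reward $1$ if their actions match at time $1$, and all other rewards are zero. Fix weights that do not depend on $\gamma$.

Each $U_i$ equals $\gamma$ times a fixed polynomial in the finitely many policy entries at times $0$ and $1$. The coupling constant for ordinary derivatives is thus $O(\gamma)$, so $\tilde\mu>0$ for small $\gamma$.

Let both agents play action $1$ with probability $(1+m)/2$ at every block at time $1$, and play uniformly at all other times. At those other times the two actions have equal value, so (1) holds. At time $1$ their values differ by $m$, so (1) reads $m=\tanh(2m)$. This equation has a negative, a zero and a positive solution, which give three HQREs. ∎
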